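# Exponentially long inner loops for surrogate losses under softmax

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate-loss methods solve a variational inequality (VI) over the outputs of a model by approximately minimizing a sequence of least-squares losses. D'Orazio et al. (2025) prove that $O(\kappa^2\log(1/\varepsilon))$ such losses suffice for a strongly monotone operator with condition number $\kappa$. They leave open how many optimizer steps these losses cost under softmax. We show that, already for tabular softmax with three actions per block, the cost can be $\exp((1/\varepsilon)^{\Omega(\kappa)})$. The bound holds for gradient descent and Levenberg–Marquardt, and for every rule that ends the inner loop. Variants hold for strongly convex quadratic minimization and, for gradient descent, from the uniform initialization. We also prove a global upper bound of the same doubly exponential form. Finally, we show that projecting the regression targets away from the boundary makes the cost polynomial.

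## 1 Introduction

Many learning problems ask for model outputs $z=g(\theta)$ that solve a variational inequality:

$$\langle F(z_*),z-z_*\rangle\ge 0\qquad\text{for all }z\in\mathcal Z=\operatorname{cl}\{g(\theta):\theta\in\mathbb R^d\}.\tag{1}$$

The operator $F$ is often strongly monotone in $z$, although the problem has no such structure in $\theta$. D'Orazio et al. (2025) exploit this by repeatedly fitting the model to a gradient step taken in output space.

> **Algorithm 1: surrogate method with an arbitrary stopping rule**
>
> For $t=1,2,\dots$
> 1. Set the *anchor* $z_t=g(\theta_t)$ and the *target* $v_t=z_t-\eta F(z_t)$.
> 2. Starting from $\theta_t$, take optimizer steps on $\ell_t(\theta)=\frac12\|g(\theta)-v_t\|^2$.
> 3. When the stopping rule says so, call the current point $\theta_{t+1}$.

Their stopping rule, $\alpha$-descent, gives linear convergence in the number of outer iterations. The theorem is formulated to include softmax models, and they expect a few gradient steps per surrogate to suffice in practice. However, their bound on the inner loop needs the singular values of $Dg$ to stay away from zero, which they note is false for softmax.

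We show that no polynomial bound can fill this gap, even for the simplest softmax model. Our contributions are the following.

- **A lower bound for every stopping rule.** On an affine problem of dimension $O(\kappa\log(1/\varepsilon))$, Algorithm 1 needs $\exp((1/\varepsilon)^{\Omega(\kappa)})$ steps. This covers one inner step, any fixed number of inner steps, and $\alpha$-descent.
- **Uniform initialization does not help.** For gradient descent, the same bound holds from $\theta=0$ on a problem of polynomial dimension.
- **An upper bound of the same form.** With $m$ three-action blocks, $\alpha$-descent needs at most $\exp((2m/\varepsilon)^{O(\kappa^2)})$ gradient steps from any start whose probabilities are at least inverse polynomial.
- **Two favourable cases.** The cost is polynomial if the targets are projected away from the boundary. It is also polynomial with two actions per block and one inner step.

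## 2 Background and Related Work

**Notation.** Norms are Euclidean. The model is *tabular softmax*: $\theta$ consists of blocks of logits, and $g$ applies softmax to each block. Thus $\mathcal Z$ is a product of simplices. A *step* is one update of the inner optimizer, and an *iterate* is any point visited, including inside an inner loop. We consider two updates from Section 4 of D'Orazio et al. (2025):

$$\text{(GD)}\quad\theta^+=\theta-\gamma\nabla\ell_t(\theta),\qquad\qquad\text{(LM)}\quad\theta^+=\theta-(Dg^\top Dg+\lambda I)^{-1}\nabla\ell_t(\theta).$$

**Assumption 2.1.** The operator $F$ is $L$-Lipschitz and $\mu$-strongly monotone on $\mathcal Z$, and the solution $z_*$ of (1) lies in the relative interior of $\mathcal Z$. We write $\kappa=L/\mu$.

**The $\alpha$-descent rule.** Let $\ell_t^*=\inf\ell_t$. The rule stops as soon as

$$\ell_t(\theta)-\ell_t^*\le\alpha^2\big(\ell_t(\theta_t)-\ell_t^*\big).$$

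Under Assumption 2.1, with $\alpha\le1/(2\kappa)$ and $\eta=2\mu/(5L^2)$, Theorem 3.2 of D'Orazio et al. (2025) gives

$$\|z_{t+1}-z_*\|^2\le\Big(1-\frac1{5\kappa^2}\Big)^t\|z_1-z_*\|^2.\tag{2}$$

**The cost of inner loops.** Surrogate losses for minimization were studied by Johnson and Zhang (2020), Vaswani et al. (2021) and Lavington et al. (2023). For VIs with a linear model, D'Orazio et al. (2026) prove sharp linear rates for every fixed number of inner gradient steps. For nonlinear models, both the rates of Sakos et al. (2023) and the inner-loop analysis of D'Orazio et al. (2025) assume a uniformly nondegenerate Jacobian. None of these bounds on the number of steps for VIs covers softmax.

**Slow convergence under softmax.** Mei et al. (2020) show that softmax policy gradient is slow when the best action starts with small probability. The closest result to ours is by Li et al. (2023). They construct Markov decision processes with state set $S$ and effective horizon $H$ on which softmax policy gradient needs $|S|^{2^{\Omega(H)}}$ iterations from the uniform policy.

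We borrow their idea of a chain in which conservation of the logit sum makes each escape time a power of an earlier one. Their objective is not concave in the policy, its optimum is on the boundary, and their method has no inner loop. Our problems are strongly monotone, or even strongly convex, and have interior solutions. Our bound also holds for all stopping rules at once. Doubly exponential bounds for different dynamics, in potential games, appear in Anagnostides et al. (2026).

## 3 Lower bounds on the number of inner steps

We fix $L=21$, which loses nothing because $F$ and $\eta$ can be rescaled. The constants $c,C,\kappa_0>0$ below are absolute.

### 3.1 Affine problems with three actions

**Theorem 3.1.** *Let $\kappa\ge\kappa_0$, $0<\varepsilon\le1/100$, $0<\eta\le1/L$ and $\Lambda\ge1$. There are an affine operator $F$ on $O(\kappa\log(1/\varepsilon))$ three-action blocks and an initialization with the following properties.*

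1. *Assumption 2.1 holds with $\mu=L/\kappa$, and every probability in $z_*$ is at least $2\varepsilon$.*
2. *Every initial probability is at least $(\varepsilon\eta/(\kappa\Lambda))^C$.*
3. *Run Algorithm 1 with any stopping rule, using any sequence of GD steps with $0<\gamma\le\Lambda$ and LM steps with $\lambda\ge1/\Lambda$. Then reaching an iterate within distance $\varepsilon$ of $z_*$ takes at least*
$$\exp\big((1/\varepsilon)^{c\kappa}\big)\quad\text{steps.}$$

*With $c\sqrt\kappa$ in place of $c\kappa$, the operator can be taken to be the gradient of a quadratic.*

By (2), $O(\kappa^2\log(\kappa/\varepsilon))$ outer iterations of $\alpha$-descent solve these instances. The number of inner steps is nevertheless doubly exponential in the dimension.

**The construction.** Write block $i\in\{1,\dots,m\}$ as $(1-p_i-q_i,\;q_i,\;p_i)$. For a parameter $\beta\in(0,1/8]$, set

$$\rho=1-\beta,\qquad m=\Big\lfloor\frac{\log(1/(15\varepsilon))}{2\beta}\Big\rfloor,\qquad\sigma=\beta^2\varepsilon,\qquad\delta=\frac{10^{-4}\eta\sigma}{\Lambda}.$$

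With $p_0=1/5$ and $u_{m+1}=h_{m+1}=0$, define

$$u_i=p_i-\rho p_{i-1},\qquad h_i=q_i+p_{i-1}-3p_i-\delta^2/4.$$

Block $i$ of the operator is

$$F_i(z)=\big(0,\;h_i,\;G_i-3h_i+h_{i+1}\big),\tag{3}$$

where $G_i=u_i+\sigma$ in the general case and $G_i=u_i-\rho u_{i+1}+\sigma$ in the gradient case. In the gradient case, $F$ is the gradient of $\frac12\|u\|^2+\sigma\sum_ip_i+\frac12\|h\|^2$.

While $p_{i-1}$ is near zero, the target of block $i$ lies outside the simplex, and the optimizer keeps lowering the logit of $p_i$. When $p_{i-1}$ finally grows, the target pulls $p_i$ back but also pushes $q_i$ down. Block $i$ must therefore recover very near a vertex, where all its gradients are tiny. A wait of length $T$ for block $i-1$ produces a wait of at least roughly $T^{3/2}$ for block $i$.

### 3.2 Uniform initialization

**Theorem 3.2.** *Let $\kappa\ge\kappa_0$, $0<\varepsilon\le1/100$ and $0<\eta\le1/L$. There is a tabular softmax problem of dimension at most $(\kappa/(\varepsilon\eta))^C$ that satisfies Assumption 2.1 with $\mu=L/\kappa$ and has the following properties.*

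1. *Every probability in $z_*$ is at least $2\varepsilon$ times its value under the uniform distribution.*
2. *Start Algorithm 1 at $\theta=0$, with any stopping rule and any GD step sizes in $(0,1]$. Then reaching an iterate within distance $\varepsilon$ of $z_*$ takes at least $\exp((1/\varepsilon)^{c\kappa})$ steps.*

The proof adds large blocks that act as a clock. Until the clock runs out, the operator drives the three-action blocks to a bad starting point. This operator is not affine.

## 4 A mirror descent perspective

The lower and upper bounds come from one change of variables. Consider a block with $n$ actions, logits $\phi$, probabilities $\pi$ and target $v$. Put

$$e=\pi-v,\qquad d_k=e_k-\langle\pi,e\rangle.$$

A GD step is $\phi_k^+=\phi_k-\gamma\pi_kd_k$. Both GD and LM preserve $\sum_k\phi_k$, so we normalize this sum to zero. Define $y_k=\exp(-\phi_k)$ and $w=(\prod_k\pi_k)^{1/n}\le1/n$. Then

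$$\prod_ky_k=1,\qquad\pi_ky_k=w,\qquad y_k^+=y_k\exp(\gamma\pi_kd_k)\ge y_k+\gamma wd_k.\tag{4}$$

Since $-y$ is the gradient of $-n(\prod_k\pi_k)^{1/n}$, gradient flow in a block is a mirror flow run at the variable speed $w$. This resembles the reparametrizations of mirror descent in Amid and Warmuth (2020), with an added change of time. Different blocks run at different speeds, which is what the lower bounds exploit. The same identity also limits how slow a block can be.

**Theorem 4.1.** *Let Assumption 2.1 hold on $m$ blocks with at most $n\ge2$ actions each. Suppose all initial probabilities are at least $r$, and let $0<\varepsilon\le1$. Run $\alpha$-descent with $\alpha=1/(2\kappa)$, $\eta=2\mu/(5L^2)$ and GD step size $\gamma=1/(24\sqrt m)$. It reaches distance $\varepsilon$ from $z_*$ within*

$$T\Big(\frac{10^5m^2\kappa^6}{r\varepsilon^2}\Big)^{(2n)^T}\ \text{steps},\qquad\text{where }T=\big\lceil10\kappa^2\log(2m/\varepsilon)\big\rceil.$$

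Take $n=3$, fix $\kappa\ge\kappa_0$, and let $m$ and $1/r$ be polynomial in $1/\varepsilon$. Theorems 3.1 and 4.1 then show that the worst-case cost of $\alpha$-descent is $\exp((1/\varepsilon)^{\Theta(1)})$.

### 4.1 Favourable cases

In this subsection Assumption 2.1 holds on $m$ blocks. We let $\mathcal Z_r\subset\mathcal Z$ be the set where all probabilities are at least $r$, and we assume $z_1,z_*\in\mathcal Z_r$.

The first result shows that the difficulty disappears when the targets are kept well inside $\mathcal Z$.

**Proposition 4.2.** *Replace $v_t$ by its projection onto $\mathcal Z_r$. With suitable step sizes and a fixed number of inner GD steps, Algorithm 1 reaches distance $\varepsilon$ in $\operatorname{poly}(\kappa,m,1/r,\log(1/\varepsilon))$ steps.*

The second shows that Theorem 3.1 needs three actions.

**Proposition 4.3.** *Suppose every block has two actions. With one GD step per surrogate and $\gamma\eta=\mu/(4L^2\sqrt m)$, Algorithm 1 reaches distance $\varepsilon$ within $\lceil12\kappa^2m^{3/2}/(r\varepsilon^2)\rceil$ steps.*

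## 5 Conclusion

Under softmax, the linear outer rate of surrogate methods is compatible with a total cost that is exponential in a power of $1/\varepsilon$. Changing the stopping rule cannot repair this, but changing the targets can.

A gap remains between $\kappa$ and $\kappa^2$ in the top exponent. Our lower bounds also assume a constant outer step size. They do not cover Adam, undamped Gauss–Newton, or unbounded inner step sizes.

## A Proofs of the lower bounds

We repeatedly use $\Lambda\delta\le10^{-4}$ and $\eta\ge\eta\sigma\ge10^4\delta$.

### A.1 One block

Let $\pi=(1-p-q,q,p)$. The target affects a step only through

$$A=1+v_3-v_1,\qquad B=1+v_2-v_1.$$

Indeed, set $a=e_3-e_1=2p+q-A$ and $b=e_2-e_1=2q+p-B$. Then

$$d_1=-(pa+qb),\qquad d_2=b+d_1,\qquad d_3=a+d_1.$$

If the anchor is $(\bar p,\bar q)$ and the operator there equals $(0,f_q,f_p)$, then

$$A=2\bar p+\bar q-\eta f_p,\qquad B=2\bar q+\bar p-\eta f_q.\tag{5}$$

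Let $\xi=\phi_2-\phi_1$ and $Q=q/(1-p)=\operatorname{sigmoid}(\xi)$. A GD step gives

$$\xi^+=\xi-\gamma\big[(1+\pi_1-q)\,qb+(\pi_1-q)\,pa\big].\tag{6}$$

If $Q\le1/2$, then $0\le\pi_1-q\le1$ and $2q+p=2Q+p(1-2Q)\ge2Q$.

Call a block *trapped* if $Q\le\delta^2$ and $y_3\ge\delta^{-6}$. In a trapped block, $q\le\delta^2$ and $p=w/y_3\le\delta^6/3$. We use two conditions on the target:

$$|A|\le12,\quad|B|\le1,\quad A+4B\le-\delta,\quad B\le2\delta^2-\delta^3;\tag{a}$$

$$A\le-\delta,\quad B\ge\delta^3.\tag{b}$$

**Lemma A.1.** *Suppose a trapped block takes a GD step with $\gamma\le\Lambda$ and a target satisfying (a). Then*

$$Q^+\le\delta^2,\qquad y_3^++4y_2^+\ge y_3+4y_2,\qquad y_3^+\ge y_3-14\gamma w.$$

*If (b) also holds, then $y_2^+\le\max(y_2,2)$ and $(y_3^+)^2\ge y_3^2+\gamma\delta/(2y_2)$.*

*Proof.* We have $|a|\le13$, $|b|\le2$, $|d_1|\le3\delta^2$ and $|d_k|\le14$ for all $k$.

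If $Q\le\delta^2/2$, then (6) gives $\xi^+-\xi\le5\Lambda\delta^2\le\log2$. Hence $Q^+\le2Q\le\delta^2$.

Otherwise $q\ge\delta^2/4$, and $b\ge2Q-B\ge\delta^3-2(\delta^2-Q)$. The bracket in (6) is then at least

$$q\delta^3-4q(\delta^2-Q)-13p\ge-4q(\delta^2-Q).$$

The sigmoid is increasing and $\frac14$-Lipschitz, so $Q^+\le Q+\gamma q(\delta^2-Q)\le\delta^2$.

Next, $d_3+4d_2\ge-(A+4B)-15\delta^2\ge0$. The two inequalities for $y$ now follow from (4).

Assume (b). If $y_2\ge1$, then $q\le w\le y_1=1/(y_2y_3)\le\delta^6$. Therefore $d_2\le4q+14p-\delta^3<0$, and $y_2$ decreases. If $y_2<1$, then $y_2^+\le\exp(14\Lambda\delta^2)\le2$.

Finally, $d_3\ge\delta/2$ and $wy_3=\pi_1/y_2\ge1/(2y_2)$. Squaring (4) gives the last claim. ∎

### A.2 A chain of blocks

Call a block *armed* if $Q\le\delta^2$, $y_2\le\delta^{-7}$ and $y_3\ge\delta^{-20}$.

**Lemma A.2.** *Let $m$ armed blocks take GD steps with common step sizes $\gamma_s\le\Lambda$. Suppose the following holds at every step and for every $i$. If blocks $i,\dots,m$ have been trapped at all iterates so far, then their targets satisfy (a), and the targets of blocks $i+1,\dots,m$ also satisfy (b). Then it takes at least $\exp((5/4)^m)$ steps for block $m$ to stop being trapped.*

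*Proof.* Index the iterates from $0$. Let $\tau_i$ be the first iterate at which some block $j\ge i$ is not trapped, and let $\tau_0=0$. These times are nondecreasing in $i$, and we may assume $\tau_m<\infty$. Put $\Gamma_i=\sum_{s<\tau_i}\gamma_s$.

By Lemma A.1, the blocks $j>i$ are armed up to and including time $\tau_i$, and block $i$ keeps $Q\le\delta^2$. So at time $\tau_i$, block $i$ has $y_3<\delta^{-6}$.

Let $D_i$ be the value of $y_3$ in block $i$ at time $\tau_{i-1}$. Summing the last inequality of Lemma A.1 gives

$$D_i\ge\delta^{-20},\qquad D_{i+1}^2\ge\delta^8\Gamma_i/2.\tag{7}$$

Fix $i$ and write $D=D_i$. Between times $\tau_{i-1}$ and $\tau_i$, block $i$ satisfies $y_3+4y_2\ge D$, and $y_3$ falls from $D$ to below $D/4$. One step lowers $y_3$ by at most $14\Lambda\le D/8$. Hence the steps that start with $y_3\in[D/4,D/2]$ account for a decrease of at least $D/8$.

At each such step $y_2\ge D/8$, so $w\le y_1=1/(y_2y_3)\le32/D^2$. Lemma A.1 now gives $D/8\le448\,\Gamma_i/D^2$, and therefore

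$$\Gamma_i\ge D_i^3/4000.\tag{8}$$

By (7) and (8), $D_{i+1}^2\ge\delta^9D_i^3\ge D_i^{5/2}$. Consequently

$$\tau_m\ge\frac{\Gamma_m}{\Lambda}\ge D_m\ge\delta^{-20(5/4)^{m-1}}\ge\exp\big((5/4)^m\big).\qquad∎$$

### A.3 Proof of Theorem 3.1

**Conditioning.** The linear part of $(p,q)\mapsto h$ has squared norm at most $17$. The map $G$ is $2$-Lipschitz in the general case and $4$-Lipschitz in the gradient case. Hence $F$ is $19$-Lipschitz and $21$-Lipschitz, respectively.

The shift $(p_i)\mapsto(p_{i-1})$ is $1$-Lipschitz. So $G$ is strongly monotone with constant $\mu_G=\beta$ in the general case and $\mu_G=\beta^2$ in the gradient case. For differences between points of $\mathcal Z$,

$$\langle\Delta F,\Delta z\rangle\ge\mu_G\|\Delta p\|^2+\|\Delta h\|^2.$$

Since $\|\Delta q\|\le\|\Delta h\|+4\|\Delta p\|$, we also have

$$\|\Delta z\|^2\le3\big(\|\Delta p\|^2+\|\Delta q\|^2\big)\le100\big(\|\Delta p\|^2+\|\Delta h\|^2\big).$$

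Thus $F$ is $\mu_G/100$-strongly monotone. Take $\beta=2100/\kappa$ in the general case and $\beta=\sqrt{2100/\kappa}$ in the gradient case, with $\kappa_0=2\cdot10^5$.

**The solution.** Solve $G=0$ and $h=0$. In both cases $u_i\in[-\sigma/\beta,0]=[-\beta\varepsilon,0]$. Since $\rho^m\ge\exp(-2\beta m)\ge15\varepsilon$, we get

$$2\varepsilon\le\rho^i/5-\varepsilon\le p_i\le1/5.$$

Also $q_i=(2-3\beta)p_{i-1}+3u_i+\delta^2/4\in[2\varepsilon,1/2]$. This point is a zero of $F$, and all its probabilities are at least $2\varepsilon$.

**The initialization.** Start every block at $y=(\delta^{20},1,\delta^{-20})$. It is armed, and its probabilities are at least $\delta^{40}/3$.

**The targets.** Suppose blocks $i,\dots,m$ are trapped at the anchor. Whatever the other blocks do, at the anchor we have

$$|h_i-p_{i-1}|\le\delta^2,\qquad|h_{i+1}|\le\delta^2,\qquad G_i\ge\sigma-p_{i-1}-\delta^2.$$

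In block $i$ we have $|f_p|\le6$ and $|f_q|\le2$, so $|A|,|B|\le1/3$. By (3) and (5),

$$A+4B=6p_i+9q_i-\eta(G_i+h_i+h_{i+1})\le10\delta^2-\eta(\sigma-3\delta^2)\le-2\delta,$$

$$B=(2-\eta)q_i+(1+3\eta)p_i-\eta p_{i-1}+\eta\delta^2/4\le2\delta^2-2\delta^3.$$

If $i\ge2$ and block $i-1$ is also trapped at the anchor, then

$$A\le2\delta^2-\eta(\sigma-9\delta^2)\le-2\delta,\qquad B\ge\eta(\delta^2/4-\delta^6)\ge2\delta^3.$$

The anchor is the current iterate or an earlier one. Hence the hypothesis of Lemma A.2 holds for GD under every stopping rule.

**LM steps.** The Jacobian of a block is $J=\operatorname{diag}(\pi)-\pi\pi^\top$. An LM step equals a GD step with $\gamma=1/\lambda$ and residual $e'=(I+J^2/\lambda)^{-1}e$.

In a trapped block, $\|J\|\le\operatorname{tr}J\le3\delta^2$. Since $J\mathbf 1=0$ and $\|e-e_1\mathbf 1\|\le1$, we get $\|e'-e\|\le9\Lambda\delta^4$. Replacing $e$ by $e'$ therefore changes $A$ and $B$ by at most $\delta^3$. The estimates above leave enough slack for (a) and (b) to survive this change.

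**Conclusion.** While block $m$ is trapped, $p_m<\varepsilon$, whereas its value at the solution is at least $2\varepsilon$. Lemma A.2 and $m=\Theta(\beta^{-1}\log(1/\varepsilon))$ finish the proof. ∎

### A.4 Proof of Theorem 3.2

Take $\Lambda=1$ and $\beta=4200/\kappa$. Let $F^{\rm main}$ be the general-case operator (3), and define

$$F_i^{\rm pre}(z)=\big(0,\;q_i-\delta^2/4,\;p_i+10/\eta\big).$$

This operator is $1$-Lipschitz and $\frac13$-strongly monotone. Moreover, $\|F^{\rm pre}-F^{\rm main}\|\le12\sqrt m/\eta$ everywhere on the product of simplices.

**The operator.** Let $N$ be the least even integer with $N\ge\delta^{-30}$, and fix $s\in\{\pm1\}^N$ with sum zero. Add $M$ *clock blocks* with $N$ actions each. On a clock block with probabilities $\pi$, the operator is $\pi-(\mathbf 1+s/2)/N$.

Let $x$ be the average of $\langle s,\pi\rangle$ over the clock blocks. On the original blocks, use

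$$F=\chi F^{\rm pre}+(1-\chi)F^{\rm main},\qquad\chi=\min\big(1,\;\delta^{-20}|1/2-x|\big).$$

The function $x$ is $\sqrt{N/M}$-Lipschitz. Choose the least $M$ such that

$$12\sqrt m\,\eta^{-1}\delta^{-20}\sqrt{N/M}\le\beta/100.$$

For fixed $\chi$, the operator on the original blocks is $\beta/100$-strongly monotone and $19$-Lipschitz. Its dependence on the clock blocks is $\beta/100$-Lipschitz. The full operator is therefore $\beta/200$-strongly monotone and $21$-Lipschitz.

It vanishes when the clock blocks equal $(\mathbf 1+s/2)/N$ and the original blocks equal the solution found in A.3. The claims about the dimension and the solution follow.

**The clock.** By symmetry, all clock blocks have logits $\operatorname{artanh}(x)\,s$ and probabilities $(\mathbf 1+xs)/N$. Let $x_t$ be the value of $x$ at anchor $t$, and put $\hat x=x_t+\eta(1/2-x_t)$. A GD step in loop $t$ increases $\operatorname{artanh}x$ by

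$$\gamma(1-x^2)(\hat x-x)/N^2.$$

Since $\tanh$ is $1$-Lipschitz, $x$ stays in $[x_t,\hat x]$. Writing $S_t$ for the sum of the step sizes in loop $t$, we obtain

$$\tfrac12-x_{t+1}\ge(1-\eta\omega_t)\big(\tfrac12-x_t\big),\qquad\omega_t=\min(1,S_t/N^2).$$

Let $t_*$ be the first index with $1/2-x_{t_*}<\delta^{20}$. All earlier loops use $F^{\rm pre}$. Their iterates are at distance at least $\sqrt{M/N}\,\delta^{20}/2>\varepsilon$ from the solution, so we may assume that $t_*$ is reached. Using $1-\eta\omega_t\ge\exp(-2\eta\omega_t)$, we get

$$\eta\sum_{t<t_*}\omega_t\ge8\log(1/\delta)+1.\tag{9}$$

We now show that every original block is armed at anchor $t_*$.

**Bounds on $y_2$ and $y_3$.** We claim that $y_3\ge1$ and $Q\le1/2$ throughout the loops $t<t_*$. Assume this holds so far, so that in particular $p\le1/3$.

At the anchor, $B=2\bar q+\bar p-\eta(\bar q-\delta^2/4)\ge\delta^3$. Also $B\le1$: use $2\bar q+\bar p\le1$ if $\bar q\ge\delta^2/4$, and $\bar p\le1/3$ otherwise. Since $A\in[-10,-8]$, it follows that

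$$a\ge8,\qquad-(\pi_1-q)\le b\le1,\qquad d_3\ge4,\qquad d_2\le\max(b,0).$$

Thus $y_3$ increases. By (6) and $\xi=\log(q/\pi_1)\le-(\pi_1-q)$,

$$\xi^+\le\xi+2q(\pi_1-q)\le0.$$

This proves the claim.

By (4), $y_3^+\ge y_3+4\gamma w$ and $y_2^+\le y_2+2\gamma w$. Hence $y_2\le y_3$ at all these iterates. Then $w=\pi_1/(y_2y_3)\ge1/(3y_3^2)$, which gives

$$(y_3^+)^3\ge y_3^3+4\gamma.\tag{10}$$

If $y_2\ge\delta^{-6}$, then $p,q\le\delta^6/3$, so $b<0$ and $y_2$ does not increase. Therefore $y_2\le\delta^{-6}+1\le\delta^{-7}$.

Call loop $t<t_*$ *late* if its anchor has $y_3\ge\delta^{-20}$. By (10), the other loops all begin before the total step size reaches $\delta^{-60}\le N^2$. Their values of $\omega_t$ therefore sum to at most $2$, and (9) yields

$$\eta\sum_{t\text{ late}}\omega_t\ge8\log(1/\delta).\tag{11}$$

In particular, $y_3\ge\delta^{-20}$ at anchor $t_*$.

**Bound on $Q$.** Let $E_t=(Q-\delta^2/2)_+$, evaluated at anchor $t$. In a late loop, put $\hat Q=\delta^2/2+(1-\eta/2)E_t$. By (5), $B\le2\hat Q$. Since $a\ge0$, (6) gives

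$$\xi^+\le\xi-2\gamma(1+\pi_1-q)\,q\,(Q-\hat Q).$$

If $Q\le\hat Q$, then $Q^+\le Q+q(\hat Q-Q)\le\hat Q$.

If $Q>\hat Q$, then $q\ge\delta^2/3$, so $\xi$ decreases by at least $\frac23\gamma\delta^2(Q-\hat Q)$. On an interval of this length below $\xi$, the sigmoid has slope at least $Q/3\ge\delta^2/6$.

In both cases $(Q^+-\hat Q)_+\le\exp(-\gamma\delta^5)(Q-\hat Q)_+$. At the anchor, $(Q-\hat Q)_+\le\eta E_t/2$. Hence

$$E_{t+1}\le\Big(1-\frac\eta2\big(1-\exp(-\delta^5S_t)\big)\Big)E_t\le\exp(-\eta\omega_t/4)\,E_t.$$

Since $E_t\le1/2$ throughout, (11) gives $E_{t_*}\le\delta^2/2$. So every original block is armed at anchor $t_*$.

**Conclusion.** If a block is trapped at the anchor, its target under $F^{\rm pre}$ has

$$A=(2-\eta)\bar p+\bar q-10,\qquad B=(2-\eta)\bar q+\bar p+\eta\delta^2/4.$$

This target satisfies both (a) and (b). These conditions are convex in $(A,B)$. By A.3, the hypothesis of Lemma A.2 therefore holds for any values of $\chi$. Applying that lemma from anchor $t_*$ onward proves the theorem. ∎

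## B Proofs of the upper bounds

Since $z_*$ is in the relative interior, $F(z_*)$ is constant on each block. Subtracting it from $F$ changes each surrogate only by a constant, so we assume $F(z_*)=0$.

The second derivative of a block loss $\frac12\|\pi-v\|^2$ in a logit direction $\nu$ is

$$\|J\nu\|^2+\sum_k\pi_kd_k\big(\nu_k-\langle\pi,\nu\rangle\big)^2.$$

Hence the loss is $(1+R)$-smooth whenever $|d_k|\le R$ everywhere.

### B.1 Proof of Theorem 4.1

We have $\eta\|F(z_t)\|\le\sqrt m$, so we may take $R=4\sqrt m$. In particular, no step increases the loss of any block.

**One block.** Let $\pi^*$ be the projection of the target $v$ onto the simplex. Define

$$\Phi=\sum_k\pi_k^*y_k,\qquad\varsigma=\langle\pi-\pi^*,\pi^*-v\rangle\ge0,\qquad\Delta=\|\pi-\pi^*\|^2+\varsigma.$$

Then $\Delta=-\sum_k\pi_k^*d_k\le R$, and the optimality gap of the block is at most $\Delta$.

On the support of $\pi^*$, the coordinates of $\pi^*-v$ are all equal. For $k$ in this support, it follows that

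$$d_k=(\pi-\pi^*)_k-\langle\pi,\pi-\pi^*\rangle-\varsigma.$$

Hence $d_k^2\le4\|\pi-\pi^*\|^2+2\varsigma^2\le(4+2R)\Delta$. Applying $\exp(x)\le1+x+x^2$, valid for $|x|\le1$, in (4) gives

$$\Phi^+\le\Phi-\gamma w\Delta+\gamma^2w(4+2R)\Delta\le\Phi-\tfrac12\gamma w\Delta,\qquad y_k^+\le y_k+2R\gamma w.\tag{12}$$

Suppose all $y_k\le Y$ at the start of the loop, and that the gap exceeds $\zeta$ before each of the first $K$ steps. By (12), $\sum\gamma w\le2Y/\zeta$ over these steps. So all $y_k$ stay below $Y'=Y(1+4R/\zeta)$.

Since $\prod_ky_k=1$, we have $w\ge\min_ky_k/n\ge(Y')^{1-n}/n$. Therefore

$$K\le n(Y')^n/\gamma.\tag{13}$$

**All loops.** Suppose $\|z_t-z_*\|>\varepsilon$, and let $z_t^*$ be the projection of $v_t$ onto $\mathcal Z$. Then

$$\|z_t^*-z_*\|^2\le(1-2\eta\mu+\eta^2L^2)\|z_t-z_*\|^2=\Big(1-\frac{16}{25\kappa^2}\Big)\|z_t-z_*\|^2.$$

Hence $\|z_t-z_t^*\|\ge8\varepsilon/(25\kappa^2)$. We also have $\ell_t(\theta_t)-\ell_t^*\ge\frac12\|z_t-z_t^*\|^2$. So the loop ends once every block has gap at most $\zeta=\varepsilon^2/(80m\kappa^6)$.

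Let $Y_t\ge1$ be the largest $y_k$ at anchor $t$, and put $P=10^5m^2\kappa^6/\varepsilon^2$. By (13), loop $t$ has $K_t\le(PY_t)^n$ steps. By (12), $Y_{t+1}\le Y_t+K_t$, and so $PY_{t+1}\le(PY_t)^{2n}$.

Since $Y_1\le1/r$, we obtain $K_t\le(P/r)^{(2n)^t}$. By (2), at most $T$ loops are needed. ∎

### B.2 Proof of Proposition 4.2

Take

$$\eta=\min\Big(\frac\mu{L^2},\frac r{6L\sqrt m}\Big),\qquad\gamma=\frac13,\qquad\varepsilon'=\frac14\min(r,\eta\mu\varepsilon).$$

The projected targets $v_t$ lie in $\mathcal Z$, so $R=2$ and the surrogates are $3$-smooth.

Suppose $z_t$ is within $\varepsilon'$ of $\mathcal Z_r$. Then $\|z_t-v_t\|\le\varepsilon'+\eta L\sqrt{2m}\le r/2$. The loss does not increase, so all probabilities stay at least $r/2$ during the loop.

In each block $e$ sums to zero, and hence $\|d\|\ge\|e\|$. This gives $\|\nabla\ell_t\|^2\ge r^2\ell_t/2$, so each step multiplies $\ell_t$ by at most $1-r^2/12$. After $\lceil24r^{-2}\log(1/\varepsilon')\rceil$ steps we have $\|z_{t+1}-v_t\|\le\varepsilon'$, which continues the induction.

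Since $z_*\in\mathcal Z_r$, it follows that

$$\|z_{t+1}-z_*\|\le(1-\eta\mu/2)\|z_t-z_*\|+\varepsilon'.$$

Thus $O((\eta\mu)^{-1}\log(2m/\varepsilon))$ loops suffice. ∎

### B.3 Proof of Proposition 4.3

We discretize the Lyapunov argument of Vlatakis-Gkaragkounis et al. (2021). Write a block as $(1-p,p)$ with $p=\operatorname{sigmoid}(\xi)$, and let $p_*$ be its value at the solution. Let $f$ be the second component of $F$ in this block minus the first.

With $h=\gamma\eta$, the update is $\xi^+=\xi-2hp(1-p)f$, and $|\xi^+-\xi|\le1/4$. The function

$$\Psi(\xi)=(1-p_*)\exp(\xi)+p_*\exp(-\xi)+(1-2p_*)\xi$$

satisfies $\Psi'=(p-p_*)/(p(1-p))$ and $0<\Psi''\le1/(p(1-p))$. Along one step, $\Psi''$ changes by a factor of at most $\exp(1/4)$. Therefore

$$\Psi(\xi^+)\le\Psi(\xi)-2h(p-p_*)f+h^2f^2.$$

Let $H\ge0$ be the sum of $\Psi-\min\Psi$ over the blocks. Strong monotonicity and $\sum f^2\le2L^2\|z-z_*\|^2$ give

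$$H^+\le H-h\mu\|z-z_*\|^2.$$

Initially $H\le3m/r$. So at most $3m/(rh\mu\varepsilon^2)=12\kappa^2m^{3/2}/(r\varepsilon^2)$ steps can start at distance greater than $\varepsilon$ from $z_*$. ∎
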